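# Responsibility in Networks: A Randomized Polynomial-Time Algorithm for Network Diversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chockler and Halpern measure responsibility by the number of changes needed to make an outcome depend on a cause, and they suggest using this measure to assess fault tolerance. We consider an undirected network that must keep two sites connected and whose working links may fail. The responsibility of a link is determined by the least number of failures that leave it critical. Finding this number is the *Network Diversion* problem, whose complexity on undirected graphs has been open. We give a randomized polynomial-time algorithm for unit or unary weights, and a randomized fully polynomial approximation scheme for arbitrary positive rational weights. Blame in such networks can likewise be computed exactly when the epistemic state is listed explicitly. The exponent in the running time is a very large constant.

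## 1 Introduction

Suppose that two cities are joined by three separate cables. No cable is indispensable, but each becomes indispensable if the other two fail. According to Chockler and Halpern (2004), each cable has degree of responsibility 1/3 for the cities being connected. They observe that a fault-tolerant system is one in which no component carries much responsibility. They also show that responsibility is intractable in general. So it is natural to ask whether it can be computed for the most basic fault-tolerant system, a network.

This looks like a minimum-cut problem, but it is not. To make a link critical, the failures must destroy every route that avoids the link, and they must spare a route that uses it. A minimum cut takes no account of the second requirement.

The same problem is known in operations research as *Network Diversion*. Curet (2001) introduced it for directed graphs, where it is NP-hard. For undirected graphs, Cullenbine, Wood, and Newman (2013) solved the planar case with both sites on one face. Bentert et al. (2024, 2025) solved the general planar case, and recorded as open whether the problem on arbitrary undirected graphs is tractable or NP-hard. Even the special case in which the link is incident to one of the sites has received separate attention. It is the three-terminal connectivity-preserving cut problem of Duan and Xu (2014), for which Duan (2026) gave an O(log n)-approximation.

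We show that, with unit or unary weights, Network Diversion can be solved exactly in randomized polynomial time on every undirected graph. In particular, it is not NP-hard unless NP = RP.

The idea is to use responsibility itself as a coordinate. We compute the responsibilities of all the links, from largest to smallest. The values already known arrange the network in layers, in such a way that a cut with k edges separates vertices in at most k cross-sections. We then look for the optimal cut layer by layer. Where one side of it is thin, we show how to guess an entire cross-section with inverse-polynomial probability. Where both sides are thick, we show how to guess paths through them with inverse-polynomial probability, after which a minimum cut completes the solution. Both arguments run over logarithmically many scales, so each can afford only a constant number of guessed bits per scale on average.

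Several ingredients come from earlier work. Describing a cut by the edges at which it crosses a packed tree is due to Karger (2000). Fung et al. (2011) use splitting-off to count cuts on a set of terminals. Our reweighting of edges is in the spirit of Räcke (2008). We also use the sampling identity of Gärtner and Welzl (2001) and an uncrossing inequality of the kind proved by Chandrasekaran and Chekuri (2020).

The rest of the paper proceeds as follows. Section 2 reviews responsibility and blame. Section 3 specializes them to networks and states the main theorem. Section 4 contains the proof, and Section 5 discusses what remains open.

## 2 Responsibility and Blame: A Review

A *causal model* M has exogenous variables, whose values form a *context* u, and endogenous variables, each determined by an equation. We assume that the equations are acyclic. To *set* a variable is to replace its equation by a constant. The first definition below is from Halpern and Pearl (2001), and the second is from Chockler and Halpern (2004).

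**Definition 2.1 (Cause).** X = x is a *cause* of φ in (M,u) if both hold, and there are a value x′, a set W of other endogenous variables, and a setting w′ of W such that:

- (a) φ fails when X is set to x′ and W to w′;
- (b) φ holds when X is set to x and W to w′, even if any of the remaining variables are set to their actual values.

**Definition 2.2 (Responsibility and blame).** The *degree of responsibility* of X = x for φ is 0 if it is not a cause. Otherwise it is 1/(k+1), where k is the least number of variables whose values are changed by a setting w′ as above. Given a probability on pairs (M,u), the *degree of blame* of setting X to x is the expected degree of responsibility of X = x after X has been set.

## 3 Responsibility in Networks

A *network* is a connected undirected multigraph G₀, without loops, with two distinct sites s and t. Its causal model has a variable X_y for each link y, which says whether y works and is read from the context. One further variable O says whether the working links connect s to t. We take the context in which all links work. Links that are already down are left out of G₀, so repairs are not considered.

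A set D of links *diverts* traffic to a link f ∉ D if s and t are connected in G₀ − D but not in G₀ − D − f. Network Diversion asks for a smallest such D.

A *bond* is a minimal nonempty cut, or equivalently a cut with both sides connected. Every cut is a disjoint union of bonds. Let G be G₀ with an extra edge e joining s and t.

**Lemma 3.1.** The degree of responsibility of X_f = 1 for O = 1 is 1/(k+1), where k is the least size of a set that diverts traffic to f. Moreover, k+2 is the least size of a bond of G containing e and f. If there is no such bond, the degree of responsibility is 0.

**Proof:** In Definition 2.1, O cannot be in W, since (a) and (b) would then conflict. So (a) and (b) say exactly that the links set to 0 divert traffic to f.

If B is a bond containing e and f, then B − e − f diverts traffic to f. Conversely, suppose that D does. Then D + e + f contains a cut through e, and hence a bond through e. Some cycle of G − D passes through e and f. This cycle meets the bond an even number of times, so the bond contains f. ∎

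**Example 3.2.** Take the links sa, sb, at, bt, and ab. The link sa has degree of responsibility 1/2, since it becomes critical when sb fails. The link ab has degree of responsibility 1/3. It becomes critical when sa and bt fail, and no single failure suffices.

**Theorem 3.3.** There is a randomized polynomial-time algorithm that, given a connected undirected multigraph and two edges e and f that lie in a common bond, finds a smallest such bond with probability at least 2/3.

Every bond that the algorithm returns can be checked, so repetition makes the error probability exponentially small.

## 4 The Complexity of Computing Responsibility and Blame

Let m be the number of edges of G. We write ∂X for the set of edges with exactly one end in X. We use three standard facts.

- **(F1)** If consecutive members of a sequence of bonds intersect, then any two edges of their union lie in a bond contained in that union. This is transitivity of matroid connectivity (Oxley 2011).
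- **(F2)** In an Eulerian multigraph, the edges at a vertex can be split off in pairs without changing the edge connectivity between any two other vertices (Lovász 1976). Splitting off xv and vy replaces them by xy.
- **(F3)** A 2k-edge-connected multigraph has k edge-disjoint spanning trees (Nash-Williams 1961).

The objects in (F2) and (F3) can be found in polynomial time.

### 4.1 Arranging the network in layers

Let ℓ(e) = 0. For y ≠ e, let ℓ(y)+1 be the least size of a bond containing e and y, and let ℓ(y) = ∞ if there is none. Thus y has degree of responsibility 1/ℓ(y).

**Lemma 4.1.** Let B be a bond not containing e, and let X be the side of B that avoids the ends of e. If y ∈ B and y′ has an end in X, then ℓ(y) ≤ ℓ(y′) + |B| − 1.

**Proof:** We may assume that ℓ(y′) is finite. Let B′ = ∂Y be a smallest bond containing e and y′. If B and B′ intersect, apply (F1).

Otherwise y′ lies inside X. Both sides of B′ are connected and meet both sides of B, so each contains an edge of B. The nonempty cut ∂(X∩Y) lies in B ∪ B′, omits e, and omits an edge of B. A bond inside it is therefore contained in neither B nor B′, so it meets both. By (F1), B ∪ B′ contains a bond through e and y. This bond is a proper subset of B ∪ B′. ∎

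Fix L ≥ 1, and suppose that min(ℓ(y), L) is known for every y. Fix an edge f with ℓ(f) ≥ L. Our task is to find a bond of size L+1 through e and f, if there is one.

The *height* h(y) is the largest k ≤ L such that some sequence of successively adjacent edges, starting with y and ending with f, has ℓ ≥ k throughout. So h(e) = 0 and h(f) = L.

We build a graph Γ with layers 0, …, L.

- A vertex of G has a copy in each layer from the least to the greatest height of its edges.
- An edge y of G joins the copies of its ends in layer h(y).
- Consecutive copies of a vertex are joined by μ parallel *horizontal* edges. Here μ is L+2 plus a sufficiently large constant.

*Step* x consists of the horizontal edges between layers x and x+1. Its *frontier* is the set of vertices of G with copies in both layers. A set of vertices of Γ *splits* a step if one horizontal edge of the step lies inside the set and another lies outside it.

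**Lemma 4.2.** A set X that splits k steps has |∂X| ≥ k. If X splits all L steps and |∂X| ≤ L+1, then ∂X is a bond of G.

**Proof:** If ∂X contains a horizontal edge, then |∂X| ≥ μ. Otherwise ∂X is a disjoint union of bonds of G, and each split frontier is separated by one of them. It suffices to show that a bond B separates at most |B| − 1 frontiers.

Let k be the greatest height of an edge of B. If f ∈ B, then k = L. If not, every edge with an end on the side away from f has height at most k, since a sequence leading from it to f passes through B. In both cases, B can separate frontier x only if x < k.

If e ∈ B, then k ≤ |B| − 1, and we are done. Otherwise, let Y be the side away from e. By Lemma 4.1, every edge with an end in Y has ℓ ≥ k − |B| + 1. Since Y is connected and touches an edge of height k, these edges also have height at least k − |B| + 1. So Y meets frontier x only if x ≥ k − |B| + 1. ∎

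Let Γ[a,b] be the subgraph on layers a to b. A *track* across [a,b] is a walk from layer a to layer b whose other vertices lie strictly between these layers. The *thickness* θ_X(a,b) is the largest number of edge-disjoint tracks inside X. Fix a maximum family 𝒯(a,b) of edge-disjoint tracks in Γ.

**Lemma 4.3.**

- (a) If ∂X has λ edges in Γ[a,b], then at least θ_X(a,b) − λ members of 𝒯(a,b) lie inside X.
- (b) If a < b ≤ c < d and ∂X has λ edges in Γ[a,d], then some X′ ⊆ X agrees with X on layers b to c and has |∂X′| ≤ λ + θ_X(a,b) + θ_X(c,d).

**Proof:** For (a), the members of 𝒯(a,b) that meet X can be replaced by θ_X(a,b) tracks inside X. So at least that many members meet X, and at most λ of them leave it. For (b), use Menger's theorem to cut X across [a,b] and across [c,d], and keep the part in between. ∎

### 4.2 Guessing a frontier

**Theorem 4.4.** For every positive integer α, and μ large enough in terms of α, there is a randomized polynomial-time algorithm that outputs a step and a red–blue coloring of its frontier, with the following property. Let χ be a coloring of Γ with at most αw bichromatic edges. Let I consist of w consecutive steps with no bichromatic horizontal edge. Then, with probability m^{−O(1)}, the output is a step of I, colored according to χ.

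**Proof:** Put β = 1000α, δ = 1/(48β), and K = 4 + 2/δ. A constant A is chosen below. Implicit constants in this proof depend on α.

*The algorithm.* Choose a step x at random. For each power of two R ≤ L, in decreasing order, *treat* every interval J = [iR, (i+1)R] ⊆ [0,L] within distance 20KR of x. The *window* W of J consists of the layers within distance 4KR of J. Treating J produces a coloring ψ_J of its window. The output is the coloring of frontier x given by ψ_{[x,x+1]}.

Each edge y carries a *mass* p(y). Initially the masses are equal, with total 1. An interval J is treated as follows.

1. On each side where W is not cut short by the end of Γ, choose a *support* at random. This is a dyadic interval of length 2R in W, at distance at least KR from J. There are at least K choices, and all have already been treated.
2. Give the edges of Γ[W] capacity 1, and add a red root and a blue root. For each support J′ and each track in 𝒯(J′), join the first vertex of the track to the root of its color under ψ_{J′}. These *root edges* have capacity δ.
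3. Sample each track in 𝒯(J) independently with probability A/(A+R).
4. Guess a color for each sampled track, as described below.
5. Multiply the capacities in Γ[J] by K. Let ψ_J be a minimum cut that respects the colors of the roots and the sampled tracks, with ties broken by a fixed rule.

Item 4 relies on the following claim.

*Claim.* Let Y avoid the roots, contain one track across J, and avoid another. Then ∂Y has capacity at least R in the network of item 2.

Suppose not. Then Y cuts no horizontal edge of the window. By Lemma 4.3(a), its thickness across each support is less than R/δ + R. Trim Y at the supports as in Lemma 4.3(b); a side without a support needs no trimming. The result has fewer than 3R + 2R/δ < KR boundary edges in Γ. By Lemma 4.2, between J and each support there is a step that Y does not split. Beyond that step, replace Y by everything or by nothing, to match. We obtain a set with fewer than R boundary edges that splits all R steps of J. This contradicts Lemma 4.2 and proves the claim.

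Now identify the two roots, and contract the sampled tracks to form *terminals*. Take 2/δ copies of each ordinary edge and two copies of each root edge. The resulting graph is Eulerian, and its terminals are pairwise (2R/δ)-edge-connected. By (F2) and (F3), we obtain R/δ spanning trees on the terminals whose edges represent edge-disjoint walks.

A walk predicts that its ends have the same color if it passes between the two roots an even number of times, and different colors otherwise. Call the walk *odd* if this prediction is false. Its mass p(P) is the total mass of its distinct ordinary edges.

To guess the colors, choose one of the trees at random. Declare each of its walks P odd, independently, with probability q(P) = min(1/2, p(P)). Guess the color of one terminal. This determines all the terminal colors, and so determines which walks in all the trees are odd. With fewer than two terminals, no trees are needed.

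After all intervals of length R have been treated, update the masses. The *boost* of y is the largest power of two that is at most 1/p(P) for some odd walk P through y at this scale. It is 1 if no such power exceeds 1. Multiply p(y) by its boost and divide by 4. Masses never exceed 1.

*Typical steps.* Let F be the set of edges that are bichromatic under χ. Call x ∈ I *typical* if, for every t ≥ 1, at most 20αt edges of F lie within distance t of x. Among the intervals witnessing atypical steps, greedily choose disjoint ones, largest first. Their triples cover all atypical steps. Hence there are at most 7|F|/(20α) < w/2 atypical steps.

Suppose that x is typical. Then every window treated contains at most 500αKR edges of F. So on each side some possible support contains at most βR of them. Call the treatment of J *successful* if:

- each chosen support contains at most βR edges of F;
- all sampled tracks are monochromatic under χ, and their colors are guessed correctly; and
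- fewer than R monochromatic tracks of 𝒯(J) are colored wrongly at every vertex by ψ_J.

Let c(J) be the number of edges of F in Γ[J]. We claim, by induction, that while all treatments succeed, ψ_J is wrong on the first vertices of at most 2c(J) + (β+1)R tracks.

By induction, at most 12βR root edges are wrong, and they have total capacity at most R/4. So χ gives a cut of capacity at most Kc(J) + βKR in item 5. Hence ψ_J cuts at most c(J) + βR edges of Γ[J]. A track with a wrong first vertex is bichromatic under χ, or bichromatic under ψ_J, or wrong throughout. This proves the bound.

When R = 1, the tracks are the horizontal edges. The cut ψ_J has capacity O(1) < μ, so it cuts none of them, and none is wrong throughout. Thus, if all treatments succeed, the output is correct.

*The probability of one success.* The supports are good with constant probability. No bichromatic track is sampled with probability at least exp(−Ac(J)/R), which is a constant. Condition on these events, and consider the cut computed from the true colors.

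Call a sampled track *essential* if it would be colored wrongly throughout were it left out of the sample. Pairing samples that differ in one track shows that the expected number of monochromatic tracks that are wrong throughout is R/A times the expected number of essential tracks.

Suppose that there are n ≥ 2 red essential tracks. Let d denote cut capacity, and let λ = O(R) be the capacity of ψ_J. Let X_i be the red side when the i-th of these tracks is left out, so d(X_i) ≤ λ. Let Y_i be the set of vertices that lie in every X_j except X_i. Let Z_k be the set of vertices missing from at most k of the X_j. Then

$$\sum_{i=1}^n d(Y_i)+\sum_{k=2}^{n-1}d(Z_k)\le\sum_{i=1}^n d(X_i).$$

To check this, consider an edge whose ends are missing from the sets indexed by P and Q. It is counted |P△Q| times on the right, and |max(|P|,2) − max(|Q|,2)| times in the second sum on the left. The difference is at least its count in the first sum.

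Each Z_k in the sum respects all the sampled colors, so d(Z_k) ≥ λ. Each Y_i contains the i-th track and avoids the other n−1, so d(Y_i) ≥ R by the claim. Hence nR ≤ 2λ. The same holds for blue. So the number of essential tracks is bounded by a constant that does not depend on A. For large A, Markov's inequality gives the third condition for success with probability at least 1/2.

It remains to guess the colors. The wrong root edges have at most R/(2δ) copies, so at least half of the trees avoid them. In such a tree, every odd walk contains an edge of F. The declarations for this tree are correct with probability at least

$$\exp\Big(-\sum_{P\text{ odd}}\ln\frac1{q(P)}-2\sum_P q(P)\Big).$$

There are O(R) odd walks in all the trees together, and each edge lies on O(1) walks. If y lies on an odd walk P, then ln(1/q(P)) ≤ ln 2 + ln boost(y). Let g(W) be the sum of ln boost(y) over the edges of F in the window. Averaging over the trees shows that the colors are guessed correctly with probability π_J, where

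$$\ln(1/\pi_J)=O\big(1+(p(W)+g(W))/R\big).\tag{1}$$

*Averaging over x.* Imagine one run that treats every interval needed by some typical x, with each treatment conditioned on success, one random choice after another. The treatment of J depends only on its supports and on longer intervals whose windows meet its own. If J is treated for x, so are all of these. Thus the actual run with x succeeds with probability at least the expectation, in the imagined run, of the product of Ω(π_J) over the intervals treated for x.

In the imagined run there are O(w/R + 1) intervals of length R. Each has O(R) odd walks, and each odd walk adds at most 1 to the total mass. Because of the division by 4, the total mass at scale R is O(w+R). Since masses never exceed 1, the logarithms of the boosts of any one edge sum to O(log m) over all scales. The sum over F is O(w log m).

At each scale, an edge lies in O(1) windows, and an interval is treated for O(min(w,R)) typical steps. So the sum of (1) over the intervals treated for x, averaged over typical x, is O(log m). Jensen's inequality completes the proof. ∎

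### 4.3 Crossing a steep stretch

Assume now that ℓ(f) = L. Fix a bond of size L+1 through e and f, and let S be the set of copies of the vertices on one side. Call S *red* and its complement *blue*. Each side is connected and touches both e and f, so S splits every step.

A *stretch* is an interval [a,b] of layers. Its *boundary vertices* are the copies of frontier a−1 in layer a and of frontier b in layer b. If a = 0 we use the ends of e instead, and if b = L we use the ends of f.

**Definition 4.5.** A stretch [a,b] is *γ-steep* for S if there is z ∈ [a,b] such that θ_S(a,x) ≥ γ(z−x) for a < x < z, and θ_S(y,b) ≥ γ(y−z) for z < y < b.

**Lemma 4.6.** If [a,b] is not γ-steep for S, then it contains w ≥ 1 consecutive steps on whose layers S agrees with a set X having |∂X| ≤ (4γ+4)w.

**Proof:** Take the largest z satisfying the first condition. The second fails at some y > z, and the first fails for z+1 at some x ≤ z. So θ_S(a,x) and θ_S(y,b) are both less than γ(y−x).

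Remove the corresponding minimum cuts. Let P and Q be the sets of red vertices of the stretch that are still reachable, through red vertices of the stretch, from layers a and b. They occupy intervals of layers [a, x′−1] and [y′+1, b], where x′ ≤ x and y′ ≥ y. Let X consist of the other red vertices of the stretch, and put w = y′ − x′.

The number θ of edges from X to S∖X is at most 2γw. Suppose that X has c edges to blue vertices. The set S∖X splits all but at most w+2 steps. By Lemma 4.2, L + 1 − c + θ ≥ L − w − 2. Hence |∂X| = c + θ ≤ 2θ + w + 3. ∎

Theorem 4.4 therefore applies inside every stretch that is not steep. The next theorem deals with the others.

**Theorem 4.7.** There are a constant γ and a randomized polynomial-time algorithm with the following property. Suppose that [a,b] is γ-steep for S and for its complement, and that the true colors of its boundary vertices are given. With probability m^{−O(1)}, the algorithm extends these colors to a coloring of Γ[a,b] that splits every step inside the stretch and cuts no more edges than S does there.

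The rest of this subsection is devoted to the proof. Its implicit constants do not depend on γ or on the constant Λ below, except in the final probability bounds. We begin with a way of exploring the red side without knowing it.

Let H be a subgraph of Γ. Let 𝒜 be a set of edge-disjoint directed trails in H that start at red vertices, and let M be a positive integer. Give each edge of H capacity M in each direction, except that the direction used by a trail has capacity 0. Attach a sink by arcs leaving H, possibly through extra nodes.

To *explore*, take the trails in turn. From each vertex of a trail, in order, send as much as possible to the sink by augmenting paths, until the trail has sent M units. Afterwards, further flow may be sent from any vertices.

**Lemma 4.8.** Suppose that at most λ bichromatic edges of H are not traversed from red to blue by 𝒜, and that ν units leave H at red vertices. Let U be the set of red vertices that can still reach the sink in the residual network. Then U has O(λ + ν/M) boundary edges in H.

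**Proof:** At most λ trails ever pass from blue to red. Augmentation never enlarges the set of vertices that can reach the sink. So any other trail that meets U sent all its M units from red vertices. At most ν + Mλ units can be sent from red vertices. Hence O(λ + ν/M) trails meet U, and O(λ + ν/M) bichromatic edges touch U.

Consider an edge between U and S∖U. If a trail enters U along it, it carries no exploring flow. Otherwise it carries M units into U. By conservation, there are at most λ + ν/M edges of the second kind. Finally, a trail enters U at most once more than it leaves U, and we have bounded the number of edges along which trails can leave. ∎

**Fronts.** The algorithm *pins* vertices to colors, starting with the boundary vertices. A step is *covered* in a color if one of its horizontal edges is pinned in that color. If all pins are true and all steps of the stretch are covered in both colors, then a minimum cut between the red and blue pins is the required coloring.

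Guess the two values of z in Definition 4.5. Each color has two *fronts*, which advance from the ends of the stretch toward its z. We describe the left red front; the other three are symmetric. Layer x has *depth* z − x. For the rest of this subsection, intervals and thicknesses refer to depths.

The front has *position* r if it has covered all steps between depths r and r₀ = z − a, and has pinned nothing at depth less than r. The front with the largest position always takes the next *turn*. Let r_n be the position of our front at its turn n, and put r_n = ∞ for n < 0. We analyze runs in which all pins are true.

**Flows.** Let C be the set of bichromatic edges in the stretch. A *flow* is a set of edge-disjoint trails in the stretch from red pins to blue pins. A *segment* is a maximal red part of a trail. A *leak* is an edge of C that the flow does not traverse from red to blue.

At turn n, at most 4r_n steps are not covered in both colors. Extend any cut between the pins by the true coloring outside the stretch, and apply Lemma 4.2. It follows that a maximum flow has at least |C| − 5r_n trails. In particular, it has at most 5r_n leaks.

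An earlier flow can be *extended* to a maximum flow as follows. Augment it, decompose the net change into paths and cycles, and discard the cycles. Call the set of paths Δ. Decompose the resulting flow into trails, again discarding cycles. The old starting points remain starting points, with multiplicity. The paths in Δ pass from blue to red at most 5r_n times in total, since each such passage leaves an edge of C one further unit short of saturation.

Let Φ_n be a maximum flow at turn n that extends Φ_{n−1}. For n ≥ 25, let k be the largest index such that

$$k\le n-5\qquad\text{and}\qquad r_{k-20}\ge r_{n-3}^2/r_n .\tag{2}$$

Note that k ≥ 19. We also extend Φ_k directly to a maximum flow Φ′, with path set Δ. Then |Δ| ≤ 5r_k. Put κ = r_{k−4}/r_n. By the maximality of k,

$$\kappa\le (r_{n-9}/r_n)^2.\tag{3}$$

**Three families of tracks.** The front first takes *regular* turns, and then finishes in an *endgame*. Regular turn n pins one track across [r_{n+1}, r_n].

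Put R_n = r_{n−1} if the preceding turn was regular, and R_n = r_n otherwise. A trail is *left* if it starts at positive depth, and *right* otherwise. If a left trail starts at depth less than R_n, it starts on the last pinned track. We *prolong* it backward along that track to depth R_n.

For 0 < ρ < r_n, we define three indexed families of tracks across [ρ, R_n].

1. The tracks that occur as parts of the trails of Φ_n, after prolongation.
2. The family 𝒯(ρ, R_n).
3. The tracks obtained by the following exploration. Let 𝒜 be the left trails of Φ_n, let H consist of 𝒜 and the part of the stretch of depth at least ρ, and let M = 1. Join all of depth ρ to the sink with unlimited capacity. Explore, and then send as much as possible from depth R_n. Add the exploring flow to 𝒜, and decompose the sum into walks. Keep those that end in the sink. If such a walk starts where a trail sent its unit, precede it by that trail up to this point. Prolong it, and extract a track.

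In each family, every edge of C lies on at most two tracks.

**Lemma 4.9.** If the first segment of no right trail of Φ_n reaches depth ρ, then the third family has Ω(θ_S(ρ,R_n)) − O(r_n) red tracks.

**Proof:** Lemma 4.8 applies with λ = O(r_n). The set U contains all red vertices of depth ρ and none of depth R_n. So θ_S(ρ,R_n) = O(λ + ν). The sum of the two flows passes from blue to red on at most λ edges. Thus at least ν − λ of the walks that we keep are red. At most λ of these are spoiled by the trail placed before them. ∎

Let Λ be a sufficiently large power of two. Steepness gives θ_S(ρ,R_n) ≥ γρ. Choose γ so large that Lemma 4.9 gives more than r_n red tracks whenever ρ ≥ r_n/(2Λ).

**Regular turns and the endgame.** The *pool* consists of all parts of the trails and tracks constructed so far, including those in every family 𝒯. It has polynomial size.

Consider the segments of all flows computed so far by this front. Let σ₁ be the least power of two exceeding every depth reached by a segment that meets depth at most 0. Let σ₂ ≥ σ₁ be the least power of two exceeding every depth reached by a segment that meets depth at most σ₁. Both numbers are nondecreasing over time.

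The endgame begins as soon as r_n ≤ 2Λσ₂, or the pool contains a red track across [σ₂, r_n].

The endgame needs only O(1) choices from the pool. To see this, note that the position can always be halved. Let ρ* be the greatest depth reached by the first segment of a right trail, or 0 if none reaches positive depth. If necessary, use Lemma 4.9 to advance to max(⌈r_n/2⌉, ρ*+1). Once the position is at most ρ*+1, that segment and one horizontal edge finish the front.

So the front can reach σ₂ with O(1) choices. It then halves its position and follows a segment defining σ₂ to reach σ₁. It does the same again to reach 0. Here σ₁ and σ₂ have the values that they had when the endgame began.

At a regular turn, let r_{n+1} be the least power of two ρ such that

$$\text{one of the three families has more than }\rho^2/r_{n-20}\text{ red tracks.}\tag{4}$$

By Lemma 4.9 and the definition of the endgame, σ₂ < r_{n+1} ≤ r_n/Λ. The aim of the turn is to choose one of these red tracks and pin a part of it across [r_{n+1}, r_n].

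For n < 25, we choose from the pool. We cannot afford this at every turn. The next two lemmas produce a much shorter list.

**Lemma 4.10.** At a regular turn n ≥ 25, given σ₁, we can compute a set 𝒜 of O(κ³r_n) trails of Φ′ that traverse from red to blue all but O(r_n) edges of C with depth in [σ₂, r_{n−3}]. Moreover, C has O(κr_n) edges at these depths.

**Proof:** Let Z be the subgraph on depths [σ₁, r_{k−1}]. We first show that each of Φ_k and Φ′ has at most N = O(r_{k−4}) segments meeting Z. There are three kinds.

- At most 5r_k segments begin with a passage from blue to red.
- At most 5r_{k−4} begin at a pin of positive depth less than r_{k−4}, since these starting points were added after Φ_{k−4} was computed.
- The rest begin at depth at least r_{k−4}, because first segments of right trails do not reach Z. Condition (4) failed at turn k−3 for ρ = r_{k−2}/2. By Lemma 4.9, θ_S(r_{k−2}/2, r_{k−4}) = O(r_{k−3}), which bounds their number.

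Every edge of C in Z is a leak of Φ′ or ends one of its segments. This proves the last assertion.

Put q = ⌈N/r_n⌉ = O(κ). To *visit* an edge of Z is to put the trail of Φ′ through it, if there is one, into 𝒜. If that trail is new, the edge becomes *marked*.

A *probe* from an edge y of Z visits y. If y lies on a trail of Φ_k, the probe follows that trail forward, visiting its edges in Z, until it has passed q marked edges, old or new, or the trail ends.

Take the paths of Δ in turn. Probe from the edges of each path in Z, in order, until these probes have added at least q² trails to 𝒜. Then |𝒜| = O(q²r_k) = O(κ³r_n).

Count the entering and leaving edges of a segment as part of it. At most N marked edges have a red end. The probes started within one segment of Φ_k mark at most q edges beyond that segment, since the probe that goes farthest passes all of them. So probes from edges with a red end mark at most N + Nq edges in total. Two things follow.

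- At most 2r_n of the paths in Δ that cross C just once stop before probing from their edge of C.
- At most r_n segments of Φ_k contain q marked edges.

Now consider an edge of C in Z that is a leak of Φ_k but not of Φ′. A path of Δ traverses it from red to blue. The paths that cross C more than once account for only O(r_n) crossings. Hence a probe is started from all but O(r_n) of the leaks of Φ_k in Z.

Finally, let y be an edge of C with depth in [σ₂, r_{n−3}]. It suffices to show that y is visited, with O(r_n) exceptions. We have just done so for leaks of Φ_k. Otherwise, y ends a segment of Φ_k. By the definition of σ₂, this segment stays at depths greater than σ₁.

Suppose that the segment starts at a pin or reaches depth r_{k−1}. Then it supplies a red track in the first family at turn k, for ρ = r_{n−3} < r_{k+1}. By (4) and (2), there are at most r_{n−3}²/r_{k−20} ≤ r_n such segments.

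Any other segment lies in Z and begins with a leak of Φ_k. With O(r_n) exceptions, a probe starts at that leak and the segment has fewer than q marked edges. The probe then reaches y. ∎

**Lemma 4.11.** At a regular turn n ≥ 25, suppose that σ₁, σ₂, r_{n+1}, and a family satisfying (4) are given. Then we can compute a list of O(κ⁴r_n) tracks of this family, at least r_{n+1}²/r_{n−20} of which are red.

**Proof:** Let 𝒜 be as in Lemma 4.10. Let H consist of 𝒜 and the subgraph on depths [σ₂, r_{n−3}]. Add a node for each track in the family. It receives an arc of unlimited capacity from each vertex of the track, and has an arc of capacity 1 to the sink. Explore with M = ⌈κ⌉, and list the tracks whose arcs to the sink are saturated. The list has at most M|𝒜| members.

If at least r_n listed tracks are red, we are done. Otherwise, we show that *every* red track is listed.

The family has O(κr_n) bichromatic tracks, so ν = O(κr_n). By Lemmas 4.8 and 4.10, U has λ = O(r_n) boundary edges at depths [σ₂, r_{n−3}]. Any unlisted red track lies entirely in U.

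Write R = r_{n−1}. Condition (4) failed for the second family at turn n−2, with ρ = R/2. So Lemma 4.3(a) gives

$$\theta_U(R/2,\;r_{n-3})\le R/\Lambda+\lambda .$$

Since the endgame has not begun, 𝒯(σ₂, R/4) has no red member. So the same lemma gives θ_U(σ₂, R/4) ≤ λ.

By Lemma 4.3(b), some red set agrees with U on depths [R/4, R/2] and has at most 3λ + R/Λ boundary edges. Since R ≥ Λr_n, this is less than R/4 when Λ is large. But if U contains a track of the family, this set splits all R/4 steps between those depths. That contradicts Lemma 4.2. ∎

**Proof of Theorem 4.7:** It remains to count the cost of guessing. Each front takes O(log m) turns. At each regular turn we guess that it is regular, which family to use, and the changes in the exponents of r_n, σ₁, and σ₂. These sequences are monotone, so writing the changes in unary takes O(log m) bits in all. The two values of z, the first 25 turns, and the endgame take O(log m) more.

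At every other turn we choose uniformly from the list of Lemma 4.11. By (3), the choice is red with probability

$$\Omega\big((r_{n+1}/r_{n-20})^{10}\big).$$

Along every run with true pins, the product of these bounds telescopes to m^{−O(1)}. By backward induction over the turns, all four fronts reach position 0, with true pins, with probability m^{−O(1)}. ∎

### 4.4 The complexity of computing responsibility

We can now put the pieces together.

**Proof of Theorem 3.3:** For L = 1, …, m, and for each edge f whose value ℓ(f) has not yet been found, we search for a bond of size L+1 through e and f. We repeat each search often enough that, with high probability, none misses a bond that exists. So we may assume that min(ℓ, L) is known, and construct Γ.

Color the ends of e red and blue, and try both ways of doing the same for f. A *state* is a step together with a coloring of its frontier that uses both colors. Generate polynomially many states by Theorem 4.4, with α = 4γ+4, and include each with its colors exchanged. Add an initial state for the ends of e and a final state for the ends of f.

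Two states at different steps bound a stretch. Run the algorithm of Theorem 4.7 polynomially many times on each such pair. Keep the cheapest resulting coloring that respects both states and splits every step between them. Then find a cheapest sequence of stretches from the initial state to the final state.

Such a sequence gives a coloring of Γ that splits every step and cuts e and f. If its cost is at most L+1, its cut is a bond, by Lemma 4.2.

Conversely, suppose that ℓ(f) = L, and fix S as in Section 4.3. Call a state *true* if it agrees with S. There are O(L²) stretches. By Lemma 4.6 and Theorem 4.4, with high probability we generate a true state inside every stretch that fails to be γ-steep for S or for its complement. The stretch between two consecutive true states is then steep for both. By Theorem 4.7, with high probability we color each of these stretches at no greater cost than S does. The total is at most L+1. ∎

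Chockler and Halpern also suggest putting weights on variables. For networks, this asks for a diverting set of least total weight.

**Corollary 4.12.** In undirected networks:

- (a) The degree of responsibility of a link can be computed in randomized polynomial time.
- (b) So can a diverting set of least weight, for positive integer weights written in unary.
- (c) For arbitrary positive rational weights, a diverting set within a factor 1+ε of the least weight can be found in randomized time polynomial in the input size and 1/ε.

**Proof:** Part (a) follows from Lemma 3.1. For (b), replace each link other than f by as many parallel links as its weight.

For (c), first test the empty set. Then try each value w for the largest weight in an optimal set. Round the weights up to multiples of εw/m, and measure them in that unit. Cap them at m⌈m/ε⌉ + 1, and apply (b). For the right w, no capped link is chosen, and rounding adds at most εw. ∎

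The same conclusions hold for the problem of separating t from two vertices s₁ and s₂ while keeping s₁ and s₂ connected. We add the edges e = s₁t and f = s₂t, and look for a bond through both.

### 4.5 The complexity of computing blame

**Corollary 4.13.** Suppose that an epistemic state is an explicit list of undirected networks with rational probabilities. Then the degree of blame, for s and t being connected, of making a given link work can be computed exactly in randomized polynomial time, provided that only failures are allowed as contingencies.

**Proof:** In each network, make the link work. If s and t are still disconnected, or the link lies outside their component, its degree of responsibility is 0. Otherwise use Corollary 4.12(a), with error probability small enough for a union bound over the list. Then take the weighted sum. ∎

## 5 Discussion

We have shown that the responsibility of a link in an undirected network can be computed in randomized polynomial time, although the directed problem is NP-hard. The property behind this is Lemma 4.1. Links that share a small bond have similar values of 1/responsibility, so responsibility orders the network in a way that every small cut must respect.

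The algorithm is not practical. We have made no attempt to reduce its exponent, which depends on a long chain of constants. We also do not know how to remove the randomness.

Three extensions remain open here. The first is exact computation when the weights are written in binary. The second is the version in which we prescribe which end of f must stay connected to s. Responsibility allows either end, and Lemma 4.1 uses that freedom. The third is the version in which a contingency may repair links as well as break them. That version is needed to assign responsibility for an outage, and the bonds of a single graph no longer describe it.
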